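# Designing Trials under Outcome Performativity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A performative omnipredictor [KP23] is a single model of how decisions affect outcomes that can be optimized for any loss in a given collection. The original learner uses a randomized trial with one arm per decision. We ask which arms are needed. Untested decisions cannot be handled by pessimism, since a prediction that is pessimistic for one loss may be optimistic for another.

We show that the number of arms can be bounded independently of the number of decisions, with no assumption on how outcomes respond. For $m$ losses and binary outcomes, it suffices to test the decisions made by the benchmark class and $\tilde O(m^2/\sqrt\varepsilon)$ others, chosen in advance from the losses alone. With $c$ outcomes the number is $\tilde O(m^c\varepsilon^{-(c-1)/2})$. These bounds and the resulting sample complexity are optimal up to logarithmic factors. Adaptive trials reduce the dependence on $m$ to linear. We also obtain polynomial-size omnipredictors for exponentially many decisions when the losses are input-oblivious. For input-dependent losses, the same conclusion would imply $\mathsf{NP}\subseteq\mathsf{P/poly}$.

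## 1 Introduction

Consider an employment agency that assembles a support package for each job seeker from courses, subsidies and counseling schedules. The agency wants to publish one model that predicts whether a person will take a job within the year, given their package. Regional offices will use the model to select packages, and their goals differ. One wants fast placement, another wants people to stay in training, and a third mainly wants to contain costs.

Kim and Perdomo [KP23] showed that one model can serve all these users. Their *performative omnipredictor* yields a competitive decision rule for every loss in a collection, however complicated the true response to decisions may be. It is learned from a trial that assigns every decision with equal probability. For our agency this is an obstacle, as there may be more packages than job seekers.

With one objective, the obstacle is easy to avoid. The agency tests only the packages that its benchmark policies recommend, and predicts the worst outcome for the rest. With opposing objectives there is no worst outcome. The model must still say something about each untested package, and whatever it says may lead some office to adopt it. This raises our question: *which decisions must a trial include in order to support omniprediction?*

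### 1.1 Trials under Outcome Performativity

An individual $x\sim\mathcal D$ receives a decision $a$ from a set $\hat{\mathcal Y}$ of size $k$. An outcome $y\in\{1,\dots,c\}$ is then drawn from an unknown and arbitrary distribution $p^*(x,a)$, called Nature. The setting of [KP23] is $c=2$.

We are given losses $\mathcal L=\{\ell_1,\dots,\ell_m\}$ with values in $[0,1]$, and a finite class $\mathcal H$ of decision rules. We work with utilities. For a distribution $t$ over outcomes and a decision rule $f$, let
$$u_j(x,a,t)=1-\mathbb E_{y\sim t}\,\ell_j(x,a,y),\qquad V_j(f)=\mathbb E_{x\sim\mathcal D}\,u_j\big(x,f(x),p^*(x,f(x))\big).$$
A predictor $\tilde p$ assigns an outcome distribution to each pair $(x,a)$. It induces the rules $\tilde f_j(x)=\arg\max_a u_j(x,a,\tilde p(x,a))$, with ties broken by a fixed order on decisions.

**Definition (Performative Omnipredictor [KP23]).** A predictor is an *$\varepsilon$-omnipredictor* if $V_j(\tilde f_j)\ge V_j(h)-\varepsilon$ for all $j\in[m]$ and $h\in\mathcal H$.

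**Definition (Trial).** A trial draws $n$ subjects independently from $\mathcal D$, assigns each one decision, and observes their outcomes. It is *fixed* if the assignments do not depend on any outcomes. It is *adaptive* if they may depend on earlier outcomes.

Write $\mathcal H(x)=\{h(x):h\in\mathcal H\}$ and $\kappa=\max_x|\mathcal H(x)|$. By inverse propensity weighting, a fixed trial on the arms $\mathcal H(x)$ finds a near-optimal hypothesis for every loss with $\tilde O(\kappa/\varepsilon^2)$ subjects. Any further cost is therefore the price of expressing all the answers through one predictor.

### 1.2 Our Contributions

**A Shortlist of Arms Suffices.** Our main result bounds this price independently of $k$.

**Theorem 1.** *For any $\mathcal L$, $\mathcal H$ and $\varepsilon,\delta\in(0,1/2)$, there are sets $A(x)\subseteq\hat{\mathcal Y}$, independent of $\mathcal D$ and $p^*$, of size at most*
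$$K=\min\Big\{k,\ \kappa+O_c\big(m^c\,\varepsilon^{-(c-1)/2}\log^{c+2}(1/\varepsilon)\big)\Big\}$$
*with the following property. The fixed trial that assigns each subject $x$ a uniform element of $A(x)$ yields a deterministic $\varepsilon$-omnipredictor, with probability at least $1-\delta$, from*
$$n=O_c\Big(\frac K{\varepsilon^2}\log^2\frac{Km|\mathcal H|}{\varepsilon\delta}\Big)\ \text{subjects}.$$

The theorem assumes no relation between the effects of different decisions. The trial reveals nothing about the decisions outside $A(x)$, and yet users may optimize over all of $\hat{\mathcal Y}$.

**The Shortlist Cannot Be Shortened.** Both exponents are necessary.

**Theorem 2.** *Let $m\ge c$, $k\ge2$, $N\ge1$ and $\varepsilon\le1/(32c^2)$. There is a problem with $k$ decisions, at most $m$ losses and at most $N$ constant hypotheses on which, for every $\mathcal D$, any fixed trial that yields an $\varepsilon$-omnipredictor with probability $2/3$ under every Nature has*
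$$n=\Omega_c\Big(\frac1{\varepsilon^2}\min\big\{k,\ N+m^c\min\{N,\varepsilon^{-(c-1)/2}\}\big\}\Big).$$

In particular, for binary outcomes and $|\mathcal H|\ge1/\sqrt\varepsilon$, the worst-case sample complexity of fixed trials is
$$\tilde\Theta\left(\frac{\min\{|\hat{\mathcal Y}|,\ |\mathcal H|+|\mathcal L|^2/\sqrt\varepsilon\}}{\varepsilon^2}\right).$$
The bound in [KP23, Proposition 4.5] is $\tilde O(|\hat{\mathcal Y}|^3/\varepsilon^4)$. The factor $m^c$ persists even when $\mathcal H$ contains only a status quo policy.

**Adaptive Trials Are Linear in the Number of Losses.** Adaptivity removes the number of outcomes from the exponent.

**Theorem 3.** *An adaptive trial yields a deterministic $\varepsilon$-omnipredictor, with probability $1-\delta$, from $\tilde O((\kappa+m)/\varepsilon^4)$ subjects, independently of $k$ and $c$. If every individual is known to have probability at most $\varepsilon^2/(400\ln(5m/\delta))$, then $\tilde O((\kappa+m)/\varepsilon^2)$ subjects suffice. For $m\ge c$, small $\varepsilon$ and every $\mathcal D$, some problems require $\Omega_c((\kappa+m)/\varepsilon^2)$ subjects.*

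**Small Omnipredictors for Exponentially Many Decisions.** The circuits constructed in [KP23] have size polynomial in $k$. Whether this can be avoided depends on whether the losses are *input-oblivious*, meaning independent of $x$.

**Theorem 4.** *Let outcomes be binary, let individuals and decisions be bit strings, and let every loss and hypothesis have a Boolean circuit of size $s$.*

*(a) If the losses are input-oblivious, there is an $\varepsilon$-omnipredictor of circuit size $\mathrm{poly}(s,m,1/\varepsilon)$.*

*(b) If every problem with three input-dependent losses and one hypothesis has a $2^{-12}$-omnipredictor of size $\mathrm{poly}(s)$, then $\mathsf{NP}\subseteq\mathsf{P/poly}$.*

### 1.3 Our Techniques: Hiding Untested Decisions

A small instance shows where the square comes from.

**Example.** Outcomes lie in $\{0,1\}$. The only hypothesis keeps the status quo, which is worth $0.49$ to each of $m$ users. For each pair $i<j$, a decision $a_{ij}$ is worth $y$ to user $i$, $1-y$ to user $j$, and nothing to the others.

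Whatever we predict for $a_{ij}$, one of its two users prefers it to the status quo. If Nature makes all their other options worthless to them, we must find out which of the two really benefits. A fixed trial cannot anticipate the pair for which this happens, so it needs all $\binom m2$ arms. An adaptive trial needs only $m-1$. It tests a decision shared by two users who have no good option yet, and this supplies one of them with a good option.

**Hiding.** Let the *level* $U_j$ be the largest predicted utility for loss $j$ among the tested decisions. An untested decision is harmless if we can give it a prediction that keeps it below every level. This imposes $m$ convex constraints on a simplex of dimension $c-1$. By Helly's theorem, only $c$ constraints matter at a time, which explains the factor $m^c$. For any $c$ losses, the levels at which all decisions can be hidden form a convex subset of $\mathbb R^c$. Approximating this set takes $\varepsilon^{-(c-1)/2}$ decisions.

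**Raising the Levels.** Approximate hiding does not suffice. A decision that exceeds a level by any amount will be chosen, and its true utility may be zero. We close the gap by slightly perturbing the predictions for tested decisions. A multiplicative potential argument shows that polylogarithmically many perturbations per loss make the hiding exact. The same argument drives the adaptive trial.

### 1.4 Related Work and Discussion

**Performative Prediction.** Performative prediction was introduced in [PZMH20]. The closest work is [KP23], whose model and solution concept we adopt. Perdomo [Per25] gives near-optimal algorithms for indistinguishability when outcomes respond to the published forecast. To our knowledge, the choice of arms for performative omniprediction has not been studied.

**Omniprediction.** Omnipredictors originate in [GKR+22], and their analysis through outcome indistinguishability in [GHK+23]. Near-optimal supervised rates are known for binary outcomes [OKK25], including for deterministic predictors [NR26]. Multiclass rates are studied in [HTY26, ROK26]. In those settings one label evaluates every action, so there are no arms to choose. The statistical step of our proof, Lemma 3.1, adapts known methods. It combines minimax forecasting with exponential weights, as in [GJN+22, OKK25], and uses Noarov and Roth's idea of rounding within confidence sets [NR26].

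**Large Action Spaces.** Spanners reduce exploration to a few actions when the unknown rewards have linear structure [AK08]. Pessimism avoids exploring actions outside the comparator policy when there is one objective [JYW21]. Neither condition holds here.

**Coresets.** Lemma 2.5 is a variant of an $\varepsilon$-kernel [AHV04], derived from Dudley's approximation theorem [Dud74]. Extracting disjoint kernels repeatedly is the peeling method of [AHY08].

**Scope.** Our learning results are statistical, and we do not claim running time independent of $k$. Predictions for untested decisions are safe for the losses in $\mathcal L$, but they are not estimates of $p^*$. Two gaps in the dependence on $\varepsilon$ remain: fixed trials with $|\mathcal H|<\varepsilon^{-(c-1)/2}$, and adaptive trials when some individuals have large probability.

### Organization

Section 2 constructs shortlists. Section 3 gives the learning algorithms, and Section 4 the lower bounds. Section 5 treats circuit size.

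### Notation Overview

The set $\mathcal X$ of individuals is finite, and no bound depends on its size. We write $\Delta$ for the simplex of outcome distributions, with total variation distance. The *oscillation* of an affine function on $\Delta$ is its maximum minus its minimum. Every $u_j(x,a,\cdot)$ is affine and $1$-Lipschitz. Vector inequalities and the maximum $U\vee W$ are coordinatewise. The notation $O_c$ hides constants depending on $c$. The notation $\tilde O$ also hides logarithms of $m$, $|\mathcal H|$, $1/\varepsilon$ and $1/\delta$.

## 2 Shortlists

Throughout this section we fix an individual and omit $x$. Fix also $0<\tau\le\eta\le1/2$. A decision $a$ is *steep* for $j$ if $u_j(a,\cdot)$ has oscillation greater than $\tau$. Let $J(a)$ be the set of losses for which $a$ is steep. We only need to hide $a$ from these losses, since its utility for the others is known to within $\tau$.

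**Definition 2.1 (Completion).** Let $A\subseteq\hat{\mathcal Y}$ be nonempty and let $p\in\Delta^A$. A vector $q\in\Delta^{\hat{\mathcal Y}}$ is a *completion* of $p$ if

1. $q_a$ is within $\eta$ of $p_a$ for all $a\in A$, and
2. $u_j(a,q_a)<\max_{b\in A}u_j(b,q_b)$ for all $a\notin A$ and $j\in J(a)$.

Define the utility of a decision *guaranteed* by $p$ as
$$\bar u_j(a,p)=\begin{cases}u_j(a,p_a)&a\in A,\\ \min_{t\in\Delta}u_j(a,t)&a\notin A.\end{cases}$$
A completion makes every user act nearly as their own pessimist would.

**Lemma 2.2.** *If $q$ is a completion of $p$ and $a$ maximizes $u_j(a,q_a)$, then $\bar u_j(a,p)\ge\max_b\bar u_j(b,p)-2\eta$.*

*Proof.* By condition 2, either $a\in A$ or $a$ is not steep for $j$. In both cases $\bar u_j(a,p)\ge u_j(a,q_a)-\eta$. For every $b$, we have $u_j(a,q_a)\ge u_j(b,q_b)\ge\bar u_j(b,p)-\eta$. ∎

The rest of the section proves that one small set admits completions for all $p$.

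**Theorem 2.3.** *There is a set $S$ of $O_c(m^c\eta^{-(c-1)/2}\log^{c+2}(2/\tau))$ decisions such that, for every nonempty $A\supseteq S$, every $p\in\Delta^A$ has a completion.*

### 2.1 Raising the Levels

Let $B$ be a finite set. Suppose each $a\in B$ comes with an affine map $v_a:\Delta\to[0,R]^d$ and a nonempty set $J_a\subseteq[d]$ of coordinates, each of oscillation at least $\sigma>0$. The *exposure* of $a$ at $U\in\mathbb R^d$ is
$$e_a(U)=\min_{t\in\Delta}\max_{j\in J_a}\big(v_{a,j}(t)-U_j\big).$$
It is nonincreasing in $U$. It is negative exactly when some prediction keeps $a$ strictly below $U$ on $J_a$.

Put $\rho=\eta\sigma/(6d)$ and consider the following game, starting from $U^1=0$ and $B_1=B$. In round $i$:

- If every element of $B_i$ has negative exposure at $U^i$, the game stops. Otherwise let $E_i=\max_{b\in B_i}e_b(U^i)$.
- An opponent supplies $a\in B_i$ with $e_a(U^i)\ge E_i-\rho$, a point $p_a\in\Delta$, and a set $B_{i+1}\subseteq B_i\setminus\{a\}$.
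- We choose $q_a$ within $\eta$ of $p_a$, and set $U^{i+1}=U^i\vee v_a(q_a)$.

**Lemma 2.4.** *We can force the game to stop after at most $T=O(d\log^2(2+R/\rho))$ moves.*

*Proof.* Consider round $i$. By the minimax theorem, there is a probability vector $\lambda$ supported on $J_a$ such that
$$\lambda\cdot(v_a(t)-U^i)\ \ge\ e_a(U^i)\ \ge\ E_i-\rho\ \ge\ -\rho\qquad\text{for all }t\in\Delta.\tag{1}$$
Pick $j$ with $\lambda_j\ge1/d$. Let $t^+$ and $t^-$ be vertices of $\Delta$ that maximize and minimize $v_{a,j}$. The values of $v_{a,j}$ at the two points $(1-\eta)p_a+\eta t^\pm$ differ by at least $\eta\sigma$. Choose as $q_a$ one of these points with $|v_{a,j}(q_a)-U^i_j|\ge\eta\sigma/2$.

Define the gain $g=\lambda\cdot(U^{i+1}-U^i)=\lambda\cdot(v_a(q_a)-U^i)_+$. By (1), $g\ge E_i-\rho$. The identity $z_+=(|z|+z)/2$ and (1) also give $g\ge\frac12(\frac{\eta\sigma}{2d}-\rho)=\rho$. Averaging the two bounds with weights $1/3$ and $2/3$,
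$$g\ge(E_i+\rho)/3.\tag{2}$$

The numbers $E_i\in[0,R]$ are nonincreasing. Group the rounds into phases according to the value $\omega\in\{\rho,2\rho,4\rho,\dots\}$ for which $E_i+\rho\in(\omega/2,\omega]$. There are $O(\log(2+R/\rho))$ phases.

Fix a phase, let $U^\circ$ be the vector at its start, and consider a round $i$ in it. The element $a$ was present at the start of the phase, so some $t$ satisfies $v_{a,j}(t)-U_j^\circ\le\omega-\rho$ for all $j\in J_a$. Applying (1) to this $t$ gives $\lambda\cdot(U^i-U^\circ)\le\omega$.

Let $W^i=U^i-U^\circ+\omega\mathbf 1$. Then $\lambda\cdot W^i\le2\omega$, while (2) gives $\lambda\cdot(W^{i+1}-W^i)\ge\omega/6$. Hence some coordinate of $W$ grows by a factor of at least $13/12$ in this round. The coordinates never decrease and stay in $[\omega,\omega+R]$. The phase therefore has at most $d\log_{13/12}(1+R/\rho)$ rounds. ∎

### 2.2 Choosing the Arms in Advance

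A fixed trial must be ready to supply a nearly most exposed decision at any $U$. We use two classical results.

- **Helly's theorem.** If a finite family of convex sets in a $d$-dimensional affine space has empty intersection, then so does some subfamily of at most $d+1$ sets.
- **Dudley's theorem** [Dud74]. Let $0<\rho\le1$. A convex body inside a cube of side $2$ in $\mathbb R^d$ is contained in an intersection of $O_d(\rho^{-(d-1)/2})$ halfspaces, every point of which is within Euclidean distance $\rho$ of the body.

**Lemma 2.5.** *Suppose $B$ is nonempty, every $J_a$ equals $[d]$, and all oscillations are at most $1$. For $0<\rho\le1$, there is a "kernel" $B'\subseteq B$ of size $O_d(\rho^{-(d-1)/2})$ such that*
$$\max_{a\in B'}e_a(U)\ge\max_{a\in B}e_a(U)-\rho\qquad\text{for all }U\in\mathbb R^d.$$

*Proof.* The sets $\Gamma_a=\{U:e_a(U)\le0\}=v_a(\Delta)+\mathbb R_{\ge0}^d$ are closed, convex and upward closed. Let $\Gamma=\bigcap_{a\in B}\Gamma_a$. Since $e_a(U+\alpha\mathbf 1)=e_a(U)-\alpha$, it suffices to arrange that
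$$U\in\textstyle\bigcap_{a\in B'}\Gamma_a\ \Longrightarrow\ U+\rho\mathbf 1\in\Gamma.$$

Let $z_j=\max_a\min_tv_{a,j}(t)$, and put a maximizer for each $j$ into $B'$. The oscillation bound gives $v_a(t)\le z+\mathbf 1$ for all $a$ and $t$. So, with $Q=z+[0,2]^d$, the set $\Gamma\cap Q$ contains $z+[1,2]^d$ and is a convex body. Apply Dudley's theorem to it.

For each resulting halfspace $F$, the sets $\Gamma_a\cap Q$ and the complement of $F$ have empty intersection. Helly's theorem gives a subfamily of at most $d+1$ sets with empty intersection, and it must include the complement of $F$. Thus at most $d$ of the sets $\Gamma_a\cap Q$ already have their intersection inside $F$. Add the corresponding elements to $B'$.

Now let $U\in\bigcap_{a\in B'}\Gamma_a$. Then $U\ge z$. The coordinatewise minimum $U'$ of $U$ and $z+2\cdot\mathbf 1$ lies in $Q$. It also lies in each $\Gamma_a$ with $a\in B'$, because $v_a\le z+\mathbf 1$. So $U'$ lies in every $F$ and is within $\rho$ of a point of $\Gamma$. That point is at most $U+\rho\mathbf 1$, and $\Gamma$ is upward closed. ∎

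*Proof of Theorem 2.3.* A *type* consists of a set $J\subseteq[m]$ of size $d\in\{1,\dots,c\}$ and a power of two $\sigma_j\in(\tau,1]$ for each $j\in J$. There are $O_c(m^c\log^c(2/\tau))$ types. A decision $a$ has this type if $u_j(a,\cdot)$ has oscillation in $(\sigma_j/2,\sigma_j]$ for all $j\in J$. A decision may have several types.

For decisions of a given type, put $v_a=(u_j(a,\cdot)/\sigma_j)_{j\in J}$ and $J_a=J$. Both lemmas apply, with $\sigma=1/2$, $R=1/\tau$, $\rho=\eta/(12d)$ and $T=O_c(\log^2(2/\tau))$.

Build $S$ by processing the types in any order. For the current type, let $B_1$ consist of its decisions that are not yet in $S$. For $i=1,\dots,T$, take a kernel of $B_i$, add it to $S$, and remove it from $B_i$ to obtain $B_{i+1}$. (The empty set has an empty kernel.) The size of $S$ is as claimed, and all kernels, across all types, are disjoint.

Now let $A\supseteq S$ and $p\in\Delta^A$. Play the game once for each type. In round $i$, the opponent supplies the most exposed element $a$ of the $i$-th kernel, the given $p_a$, and the set $B_{i+1}$ above. This is legal by Lemma 2.5. By disjointness, no decision receives two values $q_a$. Put $q_a=p_a$ for the rest of $A$, and let $U_j=\max_{b\in A}u_j(b,q_b)$. The final vector of each game is at most $(U_j/\sigma_j)_{j\in J}$.

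Consider $a\notin A$ and a nonempty $J\subseteq J(a)$ with $|J|\le c$. The decision $a$ has some type with index set $J$, and it belongs to every $B_i$ of that type. Its exposure is therefore negative when that game stops. In other words, the convex sets
$$\{t\in\Delta:u_j(a,t)<U_j\},\qquad j\in J,$$
have a common point. Since $\Delta$ has dimension $c-1$, Helly's theorem gives a point common to these sets for all $j\in J(a)$. Take it as $q_a$. If $J(a)$ is empty, take any point. ∎

## 3 Learning Algorithms

Most individuals never appear in a trial, so we cannot simply estimate $p^*(x,\cdot)$ on the shortlist and complete it. We instead learn vectors whose completions perform well on average. In this section $\tau=\eta$ and $\delta'=\delta/5$.

### 3.1 From Completions to Omniprediction

Let $\mathcal X_0\subseteq\mathcal X$. Suppose that for each $x\in\mathcal X_0$ we know:

- a set $A(x)\supseteq\mathcal H(x)$, and a completion $q(x,p)$ of each $p\in\Delta^{A(x)}$;
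- a compact convex set $C_x\subseteq\Delta^{A(x)}$ that contains $p_x^*=(p^*(x,a))_{a\in A(x)}$, and any two of whose elements are within $r_x$ of each other at every decision.

Let $a_j(x,p)$ be the decision that loss $j$ selects under $q(x,p)$.

**Lemma 3.1.** *Assume $\sum_{x\in\mathcal X_0}\mathcal D(x)^2r_x^2\le\eta^2/(2\ln(m/\delta'))$. Suppose either that (i) $|A(x)|\le K$ and subjects are assigned uniformly in $A(x)$, or that (ii) $K=\kappa+m$ and the trial may be adaptive. From $n=\lceil2K\eta^{-2}\ln(m|\mathcal H|/\delta')\rceil$ subjects, we can find a deterministic predictor on $\mathcal X_0$ such that, with probability at least $1-3\delta'$, for all $j$ and $h$,*
$$\sum_{x\in\mathcal X_0}\mathcal D(x)\Big[u_j\big(x,\tilde f_j(x),p^*(x,\tilde f_j(x))\big)-u_j\big(x,h(x),p^*(x,h(x))\big)\Big]\ge-10\eta.$$

*Proof.* For a pair $e=(j,h)$, define
$$G_e(x,p,p')=\bar u_j(x,a_j(x,p),p')-\bar u_j(x,h(x),p'),$$
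and set $G_e=0$ outside $\mathcal X_0$. If we predict $q(x,p)$, the bracket in the statement is at least $G_e(x,p,p^*_x)$. By Lemma 2.2, $G_e(x,p,p)\ge-2\eta$.

*A mixed prediction.* Fix $x\in\mathcal X_0$ and a distribution $\lambda$ over pairs $e$. The function $\sum_e\lambda_eG_e(x,p,p')$ is affine in $p'$. Only finitely many such functions arise as $p$ varies, since $p$ enters only through the selected decisions. Against any $p'\in C_x$, the choice $p=p'$ achieves at least $-2\eta$. The minimax theorem therefore gives a finitely supported distribution $\pi(x,\lambda)$ on $C_x$ with
$$\mathbb E_{p\sim\pi(x,\lambda)}\sum_e\lambda_eG_e(x,p,p')\ge-2\eta\qquad\text{for all }p'\in C_x.\tag{3}$$

*Exponential weights.* Put $\beta=\eta/K$. For subject $i$, let $\lambda_{i,e}\propto\exp(-\beta\sum_{i'<i}\hat g_{i',e})$, where the estimates $\hat g$ are defined as follows. If $x_i\notin\mathcal X_0$, set $\hat g_{i,e}=0$. Otherwise draw $p_i\sim\pi(x_i,\lambda_i)$. In case (ii), assign a uniform element of $\mathcal H(x_i)\cup\{a_j(x_i,p_i):j\in[m]\}$.

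In both cases, each $a\in A(x_i)$ that occurs in some $G_e(x_i,p_i,\cdot)$ is assigned with probability $\mu_i(a)\ge1/K$. Obtain $\hat g_{i,e}$ from $G_e(x_i,p_i,p^*_{x_i})$ by replacing the unknown utility of each such $a$ with
$$\big(1-\ell_j(x_i,a,y_i)\big)\,\mathbf 1\{a\text{ was assigned}\}\,/\,\mu_i(a).$$
Conditionally on the past, $\hat g_{i,e}$ has mean
$$g_{i,e}=\mathbb E_x\,\mathbb E_{p\sim\pi(x,\lambda_i)}G_e(x,p,p_x^*).$$
It is a difference of two variables in $[0,K]$, each with second moment at most $K$. So $|\hat g_{i,e}|\le K$, and its second moment is at most $2K$.

Let $\Phi_i=\sum_e\exp(-\beta\sum_{i'\le i}\hat g_{i',e})$. Using (3) and $\exp(z)\le1+z+z^2$ for $|z|\le1$, we get
$$\mathbb E[\Phi_i\mid\text{past}]\le\exp(4\beta\eta)\,\Phi_{i-1},\qquad\mathbb E[\exp(\beta(\hat g_{i,e}-g_{i,e}))\mid\text{past}]\le\exp(2\beta\eta).$$
Put $\xi=\ln(m|\mathcal H|/\delta')$. By Markov's inequality and a union bound, with probability at least $1-2\delta'$, every $e$ satisfies
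$$\sum_i\hat g_{i,e}\ge-4\eta n-\xi/\beta,\qquad\sum_i(g_{i,e}-\hat g_{i,e})\ge-2\eta n-\xi/\beta.$$
By the choice of $n$, these imply $\frac1n\sum_ig_{i,e}\ge-7\eta$.

*Rounding.* Independently for each $x\in\mathcal X_0$, draw $p(x)$ once from $\frac1n\sum_i\pi(x,\lambda_i)$. Output the predictor $q(x,p(x))$. Fix $j$ and let
$$Z_x=\max_b\bar u_j(x,b,p_x^*)-\bar u_j\big(x,a_j(x,p(x)),p_x^*\big).$$
Lemma 2.2 and the diameter bound give $0\le Z_x\le2\eta+2r_x$. So $Z'_x=\min\{Z_x,2r_x\}$ satisfies $Z_x'\le Z_x\le Z'_x+2\eta$.

By Hoeffding's inequality and the assumption on the $r_x$, the sum $\sum_x\mathcal D(x)Z'_x$ exceeds its mean by more than $\eta$ with probability at most $\delta'/m$. Outside this event, $\sum_x\mathcal D(x)Z_x$ exceeds its mean by at most $3\eta$. In that case $\mathbb E_xG_{(j,h)}(x,p(x),p^*_x)\ge-7\eta-3\eta$ for all $h$. A union bound over $j$ finishes the proof. ∎

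### 3.2 Fixed Trials

*Proof of Theorem 1.* Let $\eta=\varepsilon/10$. Let $A(x)$ be the union of $\mathcal H(x)$ and the shortlist that Theorem 2.3 gives for $x$. We use the first $n_1$ subjects to build the sets $C_x$.

Put $\Lambda=c+\ln(n_1/\delta')$, and let $n_{x,a}$ count the occurrences of $(x,a)$ among these subjects. Let $C_x$ consist of the vectors that, at each $a$ with $n_{x,a}>0$, are within $\sqrt{\Lambda/n_{x,a}}$ of the empirical outcome distribution. Let $r_x\le1$ be its diameter. Condition on the subjects and assignments, and apply Hoeffding's inequality to each set of outcomes for each observed pair. The probability that some $C_x$ misses $p_x^*$ is at most $n_12^c\exp(-2\Lambda)\le\delta'$.

Call $x$ *frequent* if $\mathcal D(x)\ge8K\Lambda/n_1$. There are at most $n_1$ pairs $(x,a)$ with $x$ frequent and $a\in A(x)$. By a Chernoff bound, all of them have $n_{x,a}\ge n_1\mathcal D(x)/(2K)$, except with probability $n_1\exp(-\Lambda)\le\delta'$. Then
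$$\mathcal D(x)\,r_x^2\le8K\Lambda/n_1$$
for all frequent $x$. The same bound holds for the other $x$ because $r_x\le1$. Hence $\sum_x\mathcal D(x)^2r_x^2\le8K\Lambda/n_1$.

The hypothesis of Lemma 3.1 holds once $n_1\ge16K\Lambda\eta^{-2}\ln(m/\delta')$. Some $n_1=O_c(K\eta^{-2}\log^2(Km/(\eta\delta)))$ satisfies this. Apply case (i) of the lemma to the remaining subjects, with $\mathcal X_0=\mathcal X$. Every assignment is uniform on $A(x)$, and the total failure probability is at most $5\delta'$. ∎

### 3.3 Adaptive Trials

*Proof of the upper bounds in Theorem 3.* Let $\eta=\varepsilon/14$. We first describe a procedure for one individual $x$. To *test* a decision $a$, assign it on the next $\nu$ occurrences of $x$, and let $p_a$ be the empirical outcome distribution.

Test each $a\in\mathcal H(x)$ and put $q_a=p_a$. Then play the game of Section 2.1 with
$$B=\{a\notin\mathcal H(x):J(a)\ne\emptyset\},\qquad v_a=(u_j(x,a,\cdot))_{j\in[m]},\qquad J_a=J(a),$$
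and with $d=m$, $R=1$, $\sigma=\eta$. In each round, test a most exposed decision and remove only that decision. By Lemma 2.4, the game ends after at most $T=O(m\log^2(m/\eta))$ tests.

Give each remaining element of $B$ a prediction that witnesses its negative exposure, and predict arbitrarily for untested decisions outside $B$. The result is a completion of $p$ on the tested set. If every test estimates all $m$ utilities to within $\eta$, then Lemma 2.2 shows that the true utility of $\tilde f_j(x)$ is at least that of $h(x)$ minus $4\eta$, for all $j$ and $h$.

Run a separate copy of this procedure for each $x$ over the first $n_1$ subjects, with $\nu=\lceil\eta^{-2}\ln(2mn_1/\delta')\rceil$. At most $n_1$ tests begin. By Hoeffding's inequality, all completed tests are accurate with probability at least $1-\delta'$.

Let $\mu=\eta^2/(2\ln(m/\delta'))$, and choose $n_1=\tilde O((\kappa+m)/\eta^4)$ so that
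$$n_1\mu\ge2(\kappa+T)\nu+8\ln(1/(\mu\delta')).$$
By a Chernoff bound, with probability at least $1-\delta'$, every copy with $\mathcal D(x)\ge\mu$ finishes.

Let $\mathcal X_0$ be the set of unfinished individuals, so that $\sum_{x\in\mathcal X_0}\mathcal D(x)^2\le\mu$. Apply case (ii) of Lemma 3.1 to fresh subjects, with $A(x)=\hat{\mathcal Y}$, $q(x,p)=p$, $C_x=\Delta^{\hat{\mathcal Y}}$ and $r_x=1$. The total error is at most $4\eta+10\eta=\varepsilon$. If every individual has probability at most $\mu$, we skip the first stage and take $\mathcal X_0=\mathcal X$. ∎

## 4 Lower Bounds

We extend the example of Section 1.3 in two ways. A decision is now contested by $c$ users, and Nature also selects the levels at which the contest takes place.

Let $\gamma=8c\varepsilon$, so that $4c\gamma\le1$. Let $\Theta$ consist of the vectors $\theta\in\mathbb R^c$ with zero sum whose first $c-1$ coordinates are multiples of $4c\sqrt\gamma$ in $[-\frac1{2c},\frac1{2c}]$. Then $|\Theta|=\Omega_c(\varepsilon^{-(c-1)/2})$, and all coordinates lie in $[-\frac12,\frac12]$. Put $w_i(\theta)=\exp(\theta_i)/2\in[\frac14,1]$.

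Let $m'=\lfloor m/c\rfloor$, and index the losses by $(i,l)\in[c]\times[m']$. There are two kinds of decisions.

- For each $\theta\in\Theta$, a *benchmark* $b_\theta$ gives loss $(i,l)$ the utility $w_i(\theta)(\frac1c-\gamma)\,\mathbf 1\{y=1\}$.
- For each $\theta\in\Theta$ and $r\in[m']^c$, a *contested decision* $a_{r,\theta}$ gives loss $(i,l)$ the utility $w_i(\theta)\,\mathbf 1\{y=i\}\,\mathbf 1\{l=r_i\}$.

The hypotheses are the constant rules $b_\theta$.

**Lemma 4.1.** *For every $(r,\theta)$, there are two Natures, independent of $x$, that differ only at $a_{r,\theta}$ and have no $\varepsilon$-omnipredictor in common. Their outcome distributions at $a_{r,\theta}$ have KL divergence $O_c(\varepsilon^2)$.*

*Proof.* Call the losses $(i,r_i)$ *active*. In both Natures, $b_\theta$ always produces outcome $1$. We first arrange that each decision other than $b_\theta$ and $a_{r,\theta}$ gives every active loss $(i,r_i)$ utility at most $w_i(\theta)(\frac1c-2\gamma)$.

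- Every other benchmark produces outcome $2$, and so has utility zero.
- A decision $a_{r',\theta'}$ with $r'\ne r$ produces an outcome $i$ with $r'_i\ne r_i$. It has utility zero for all active losses.
- A decision $a_{r,\theta'}$ with $\theta'\ne\theta$ produces outcome $i$ with probability $\exp(\theta_i-\theta_i')/Z$, where $Z$ normalizes. Its utility for $(i,r_i)$ is $w_i(\theta)/Z$. Since $\exp(z)\ge1+z+z^2/4$ on $[-1,1]$, we have $Z\ge c+\|\theta-\theta'\|_2^2/4\ge c(1+4c\gamma)$. Thus $1/Z\le\frac1c-2\gamma$.

In Nature $o\in\{1,2\}$, the decision $a_{r,\theta}$ produces each outcome $i\ne o$ with probability $\frac1c-2\gamma$, and produces outcome $o$ otherwise. The two distributions differ by $2c\gamma$ in two coordinates, and all their entries are at least $\frac1{2c}$. Their $\chi^2$ divergence, and hence their KL divergence, is at most $16c^3\gamma^2$.

Given a predictor, let $\pi_i$ be the probability over $x$ that loss $(i,r_i)$ selects a decision other than $b_\theta$. For each $x$, the prediction for $a_{r,\theta}$ gives some outcome $i$ probability at least $1/c$. Loss $(i,r_i)$ then strictly prefers $a_{r,\theta}$ to $b_\theta$, whatever is predicted for $b_\theta$. Hence $\sum_i\pi_i\ge1$.

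Under Nature $o$, an active loss with $i\ne o$ gives up at least $w_i(\theta)\gamma\ge2c\varepsilon$ whenever it leaves $b_\theta$. An $\varepsilon$-omnipredictor therefore has $\pi_i\le\frac1{2c}$ for all $i\ne o$, and so $\pi_o>\frac12$. This cannot hold for both values of $o$. ∎

The proof is unaffected if we delete other decisions or add decisions of utility zero.

We also use the standard change-of-measure argument for bandits, as in [MT04]. Suppose two Natures differ only at a decision $a$, have KL divergence $O_c(\varepsilon^2)$ there, and share no omnipredictor. If a learner succeeds with probability $2/3$ under both, its two transcript distributions have total variation at least $1/3$. Pinsker's inequality and the chain rule for KL divergence then give
$$\mathbb E[\text{number of subjects assigned }a]=\Omega_c(\varepsilon^{-2})\tag{4}$$
under the first Nature. This holds for adaptive trials as well.

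*Proof of Theorem 2.* Keep $\min\{N,|\Theta|\}$ values of $\theta$. Among their contested decisions, keep
$$M=\min\big\{\lfloor k/2\rfloor,\ (m')^c\min\{N,|\Theta|\}\big\}$$
together with the matching benchmarks. Pad to $k$ decisions with decisions of utility zero. In a fixed trial, the expected number of assignments to a decision does not depend on Nature. By Lemma 4.1, (4) therefore holds for all $M$ contested decisions at once. Each must be an arm, and $n=\Omega_c(M/\varepsilon^2)$.

A second problem gives $n=\Omega(N'/\varepsilon^2)$ when $N'=\min\{k,N\}\ge2$. Take $N'$ decisions with utility $\mathbf 1\{y=1\}$, each of them a constant hypothesis, and pad as before. In the first Nature, decision $1$ has mean $\frac12+4\varepsilon$ and the others have mean $\frac12$. For each $a\in\{2,\dots,N'\}$, an alternative Nature raises the mean of $a$ to $\frac12+8\varepsilon$. An omnipredictor must select the best decision for at least three quarters of the population. So (4) holds under the first Nature for each such $a$.

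The harder of the two problems gives the stated bound. ∎

*Proof of the lower bound in Theorem 3.* The second problem above also applies to adaptive trials, and gives $\Omega(\kappa/\varepsilon^2)$ for $\kappa\ge2$.

For the term in $m$, keep only $b_0$ and the $m'$ decisions $a_{(l,\dots,l),0}$. These decisions concern disjoint sets of losses. Let Nature choose $o_l\in\{1,2\}$ separately for each of them, with the outcome distributions of Lemma 4.1. As in that lemma, an omnipredictor determines every $o_l$. Compare the Nature $o_1=\dots=o_{m'}=1$ with each Nature that changes one coordinate, and sum (4) over $l$. ∎

## 5 Connections to Circuit Complexity

Here outcomes lie in $\{0,1\}$, and we identify $\Delta$ with $[0,1]$. Circuit size includes input and output wires. Numbers are written in binary fixed point, so all loss values are multiples of $2^{-s}$. Ties are broken lexicographically.

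**On Input-Oblivious Losses.** One shortlist now serves every individual, so it can be stored in the circuit. We combine it with the boosting argument and the vector representation of [KP23].

*Proof of Theorem 4(a).* Let $\eta$ be a power of two in $[\varepsilon/6,\varepsilon/3]$, and let $\tau=\min\{\eta,2^{-s-1}\}$. A decision is then steep for $j$ unless its utility for $j$ is constant. Take $S$ from Theorem 2.3. For each $j$, add the first maximizer among the decisions with constant utility for $j$, if there are any. Let $h_j\in\mathcal H$ maximize $V_j$, and put $A(x)=S\cup\{h_1(x),\dots,h_m(x)\}$. This set has size at most $K=\mathrm{poly}(s,m,1/\varepsilon)$.

Under a completion, every selected decision lies in $A(x)$. Indeed, a maximizer outside $A(x)$ has constant utility, and then an earlier maximizer lies in $S$. Given $p\in[0,1]^{A(x)}$ and the stored kernels, we can compute the completion on $A(x)$ in polynomial time, because each exposure and each move requires only a linear program of constant size. Hence we can also compute all the selected decisions $a_j(x,p)$.

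Start with $p(x)=0$, and use the functions $G_e$ from Lemma 3.1. Suppose that $\mathbb E_xG_e(x,p(x),p_x^*)<-3\eta$ for some $e=(j,h_j)$. Let $g(x)$ be the gradient of $G_e(x,p(x),\cdot)$, so that $\|g(x)\|_2^2\le2$. Since $G_e(x,p(x),p(x))\ge-2\eta$, we have
$$\mathbb E_x\langle g(x),p(x)-p_x^*\rangle>\eta.$$
Replace $p(x)$ by $p(x)-\frac\eta2g(x)$, clipped to $[0,1]$. The potential $\mathbb E_x\|p(x)-p_x^*\|_2^2$ is at most $K$ and falls by at least $\eta^2/2$. After at most $2K/\eta^2$ updates, the completion is a $3\eta$-omnipredictor.

Each update appends a polynomial-size circuit that reads $x$ and the current vector $p(x)$. All entries remain multiples of $2^{-s-1}\eta$, so the precision does not grow.

On input $(x,a)$, the final circuit computes the completion on $A(x)$ and the levels $U_j$. If $a\in A(x)$, it outputs $q_a$. Otherwise it outputs a dyadic point of the interval
$$\{t\in[0,1]:u_j(a,t)<U_j\text{ for all }j\in J(a)\}.$$
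This interval is nonempty by the proof of Theorem 2.3, and it is relatively open in $[0,1]$. Its endpoints are rationals of polynomial length, so such a point can be found in polynomial time. ∎

**On Input-Dependent Losses.** When losses depend on $x$, the availability of a good decision can encode a hard problem. Two losses force the prediction for one decision to be nearly constant, and the third exploits this.

*Proof of Theorem 4(b).* We use utilities in $[-1,1]$, so the permitted error rescales to $\alpha=2^{-11}$. Fix a language $Q\in\mathsf{NP}$ and an input length $n$ at which $Q$ is nonconstant. Let $\gamma=1/32$. The decisions are a status quo $\bot$, which comes first and is the only hypothesis, a decision $a$, and all candidate witnesses $w$. The utilities are as follows.

| | $\bot$ | $a$ | $w$ |
|---|---|---|---|
| $u_1$ | $0$ | $y-\frac12-\gamma$ | $-1$ |
| $u_2$ | $0$ | $\frac12-y-\gamma$ | $-1$ |
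| $u_3$ | $0$ | $y-\frac12+2\gamma$ | $4\gamma$ if $w$ certifies $x\in Q$, otherwise $-1$ |

Let $p^*(x,a)=\mathbf 1\{x\in Q\}$. Let $\mathcal D$ be an equal mixture of arbitrary distributions $\mathcal D_1$ on members and $\mathcal D_0$ on nonmembers. Take an omnipredictor $\tilde p$ of size $\mathrm{poly}(n)$, and define
$$F_1=\{x:\tilde p(x,a)>\tfrac12+\gamma\},\qquad F_2=\{x:\tilde p(x,a)<\tfrac12-\gamma\}.$$

We claim that $|\mathcal D_1(F_i)-\mathcal D_0(F_i)|>4\alpha$ for some $i$. Suppose not. For $i\in\{1,2\}$, loss $i$ selects $a$ on $F_i$ and $\bot$ elsewhere. Therefore
$$-\alpha\le V_i(\tilde f_i)\le\tfrac14|\mathcal D_1(F_i)-\mathcal D_0(F_i)|-\gamma\,\mathcal D(F_i)\le\alpha-\gamma\,\mathcal D(F_i).$$
This gives $\mathcal D(F_1\cup F_2)\le4\alpha/\gamma=1/16$.

Outside $F_1\cup F_2$, the predicted utility of $a$ for loss $3$ lies in $[\gamma,3\gamma]$. There, loss $3$ selects a valid witness on members, earning $4\gamma$. It selects $a$ on nonmembers, earning $2\gamma-\frac12$. Consequently
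$$V_3(\tilde f_3)\le3\gamma-\tfrac14+2\cdot\tfrac1{16}=-\tfrac1{32}<-\alpha.$$
This contradicts omniprediction and proves the claim.

So for every $\mathcal D_0$ and $\mathcal D_1$, some circuit $C$ of a fixed polynomial size has $\mathbb E_{\mathcal D_1}C-\mathbb E_{\mathcal D_0}C>4\alpha$. We finish with the standard minimax argument for circuits, as in [Imp95]. There is a distribution over such circuits with $\mathbb E[C(x_1)-C(x_0)]\ge4\alpha$ for every member $x_1$ and nonmember $x_0$. By Hoeffding's inequality and a union bound over inputs, some threshold of $O(n)$ circuits drawn from it decides $Q$ at length $n$. ∎
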